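# The mean-field regime of two-layer neural networks needs exponentially many neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer networks approximate regular functions with a number of neurons that does not depend on the input dimension $d$. Mei, Misiakiewicz and Montanari proved that a dimension-free number also suffices to follow the mean-field dynamics for a bounded time. We ask how many neurons gradient descent needs in order to *learn*, when time is unlimited.

For ReLU networks with both layers trained and Gaussian inputs, the answer can be exponential in $d$. We give a fixed smooth function of two coordinates on which, at every fixed initialization scale, networks of width up to $e^{cd}$ keep $99\%$ of the risk of the zero predictor forever. The same holds on an open set of targets, which contains teacher networks of constant size. The exponential order is sharp: we construct a constant-size teacher that is never learned at widths up to $e^{cd}$, and is learned by time $d$ at widths above $e^{Cd}$.

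Finally, in the kernel regime the same architecture learns the smooth function and all these teachers with polynomial width.

## 1 Introduction

A main attraction of neural networks is that their size can be governed by the complexity of the target rather than by the dimension of the input. This paper asks whether that property survives training. We consider

$$\hat f_N(x;\theta)=\frac{\alpha}{N}\sum_{i=1}^N\sigma_\star(x;\theta_i),\qquad \sigma_\star(x;\theta_i)=a_i\,\sigma(\langle w_i,x\rangle),\tag{1}$$

where $x,w_i\in\mathbb R^d$, $\theta_i=(a_i,w_i)$, and $\alpha>0$ is a scale parameter. The risk for a target $f$ is $R_N(\theta)=\|f-\hat f_N\|^2$, in $L^2$ of the input distribution. One-pass stochastic gradient descent and its small-step limit are

$$\theta_i^{k+1}=\theta_i^k+\varepsilon\,\big(f(x_k)-\hat f_N(x_k;\theta^k)\big)\nabla_\theta\sigma_\star(x_k;\theta_i^k),\tag{SGD}$$

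$$\dot\theta_i=\mathbb E_x\big[(f(x)-\hat f_N(x;\theta))\,\nabla_\theta\sigma_\star(x;\theta_i)\big].\tag{GF}$$

Barron's theorem [Bar93] provides accurate networks whose width is independent of $d$, but does not say whether training finds them. Mean-field theory [MMN18, CB18, RV18, SS20] addresses training. For fixed $\alpha$ and $N\to\infty$, the empirical distribution of the neurons follows

$$\partial_t\rho_t=-\nabla_\theta\cdot\Big(\rho_t\,\mathbb E_x\big[(f(x)-\bar f_t(x))\nabla_\theta\sigma_\star(x;\theta)\big]\Big),\qquad \bar f_t=\alpha\int\sigma_\star(\cdot\,;\theta)\,\rho_t(\mathrm d\theta).\tag{DD}$$

We write $R(\rho_t)=\|f-\bar f_t\|^2$. For homogeneous networks with a well-spread initialization, Chizat and Bach [CB18] showed under regularity conditions that this evolution can only converge to a global minimizer.

Mei, Misiakiewicz and Montanari [MMM19] proved, for bounded activations, that the width error in this description is at most of order $e^{KT^3}\sqrt{\log N/N}$ on $[0,T]$, with no dependence on $d$. They proposed this as a step towards global convergence guarantees with useful bounds on $N$. The hope suggested by Barron's theorem is a dimension-free bound. A more modest hope is a polynomial one, at least when $f$ is itself a small network and the inputs are Gaussian.

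We show that both hopes fail for ReLU networks.

**Exponential lower bound.** There is an explicit smooth target on which gradient flow learns almost nothing, at any time and any width $N\le e^{cd}$. One target works for every fixed $\alpha$. The failure persists for small-step SGD, and for gradient flow on all nearby targets, including constant-size teacher networks.

**A matching upper bound.** For a suitable constant-size teacher, gradient flow fails when $N\le e^{cd}$ and succeeds by time $d$ when $N\ge e^{Cd}$. The equation (DD) also succeeds by time $d$.

**Separation from the kernel regime.** With $\alpha$ and $N$ polynomial in $d$, the explicit target and all these teachers are learned. Feature learning can therefore need exponentially more neurons than lazy training of the same architecture.

Section 2 discusses earlier work. Section 3 states the results for the mean-field regime, and Section 4 treats the kernel regime. All proofs are in the appendices.

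## 2 Related work

Chizat [Chi22] proved global convergence of a particle method closely related to (GF), with a number of particles exponential in the dimension and a slow step size for their positions. Polynomial width suffices for special teachers, such as orthogonal ones [LMZ20] or a single neuron [XD23]. Polynomial-width approximation of (DD) over long times is known under stability conditions [GWB25] or fast decay of the loss [GB26]. The preprint [IMF27] gives examples in which amplified fluctuations raise the width needed to track the limit exponentially. Our lower bound concerns the risk reached at any time, whether or not the limit is tracked.

Teacher–student problems can have spurious local minima when the student is about as wide as the teacher [SS18]. Correlational query lower bounds have the form $d^{\Omega(k)}$ for $k$-neuron teachers [DKKZ20], which is polynomial for fixed $k$. Indeed, constant-size ReLU teachers are learnable in polynomial time under Gaussian inputs [CDG+23]. The obstruction we find is therefore specific to the training dynamics.

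The closest negative results involve loss of diversity among neurons. Small initialization aligns ReLU neurons with a few directions [MBG18]. Boursier and Flammarion [BF24] showed that this can cause convergence to a spurious stationary point on a three-point data set, at any width; see also [HS22]. A failure example with fixed output weights and a non-monotone activation appears in [MMN18]. Here the inputs are Gaussian, both layers are trained, and the scale need not be small. In Theorem 2 the infinite-width limit succeeds, so width is the missing resource.

Separations between the two regimes usually favor feature learning [YS19, GMMM19]. Petrini et al. [PCVW22] argue that feature learning can worsen polynomial rates in the sample size. We know of no earlier exponential separation in width in favor of the kernel regime.

Our proofs use several known tools:

- the description of training by overlaps [SS95, ABM22, ASKL23];
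- polar coordinates for homogeneous networks [CB18, Chi22];
- the coupling with independent characteristics [Szn91, MMM19].

The role of curvature in preventing a neuron from splitting goes back to [FA00, LWW19].

## 3 The width needed for learning

### 3.1 General results

We make the following assumptions throughout.

- **A1.** The inputs are $x\sim\mathsf N(0,I_d)$, and $\sigma(u)=\max(u,0)$.
- **A2.** The width $N$ is even, $a_i^0=(-1)^i$, and the $w_i^0$ are independent and uniform on $\mathbb S^{d-1}$.

Assumption A2 is the balanced initialization of the global convergence theory: in the limit, neurons of both signs cover the sphere.

A *teacher network* is a finite sum $\sum_jc_j\sigma(\langle v_j,x\rangle)$ with $v_j\in\mathbb R^p$. It defines a target in every dimension $d\ge p$, and is held fixed as $d$ grows. Our basic target is

$$f_L(x)=2\sin(Lx_1)\sin(Lx_2)+2b\,x_1,\qquad b=\sqrt{2/\pi}\;L^2e^{-L^2}.\tag{2}$$

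Its norm tends to $1$ as $L\to\infty$.

**Theorem 1.** *There are absolute constants $L_0,C_0$ with the following property. For every $L\ge L_0$ and $\alpha>0$ there are $c,\delta,d_0>0$ such that, for all $d\ge d_0$ and $N\le e^{cd}$, each of the following holds with probability at least $1-e^{-cd}$.*

*(A) For every target with $\|f-f_L\|\le\delta$, every solution of (GF) satisfies*
$$\inf_{t\ge0}R_N(\theta^t)\ge\|f\|^2-C_0/L^2 .$$

*(B) For $f=f_L$, and any given $T\ge1$ and $\varepsilon\le(dT)^{-20}$, the iterates of (SGD) satisfy*
$$\min_{k\le T/\varepsilon}R_N(\theta^k)\ge\|f\|^2-C_0/L^2 .$$

**Remark 3.1.** By Lemma E.1, $f_L$ is approximated to any accuracy by a network whose size does not depend on $d$. The ball in part (A) therefore contains a teacher network, together with all small perturbations of its weights. For these targets a constant number of neurons can reach zero risk, while gradient flow fails with exponentially many.

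**Remark 3.2.** The mechanism is as follows. Up to $e^{cd}$ random neurons are all nearly orthogonal to each other and to the relevant plane. Neurons of the same sign therefore have nearly the same overlaps for a long time. The target uses this time to gather each sign class near a single direction. There its correlation with a neuron is so sharply peaked that no neuron can leave.

### 3.2 Example: a teacher with an exponential threshold

Theorem 1 leaves open whether more width would help. For the next target it does.

**Theorem 2.** *For every $\alpha>0$ and $\eta\in(0,1/2)$ there are a teacher network $f\neq0$ and constants $c,C,d_0>0$ such that the following hold for $d\ge d_0$.*

*(A) If $N\le e^{cd}$, then with probability at least $1-e^{-cd}$ the flow (GF) has $R_N(\theta^t)\ge(1-\eta)\|f\|^2$ for all $t\ge0$.*

*(B) If $N\ge e^{Cd}$, then with probability at least $1-e^{-cd}$ it has $R_N(\theta^t)\le\eta\|f\|^2$ for all $t\ge d$. Also $R(\rho_t)\le\eta\|f\|^2$ for all $t\ge d$.*

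**Remark 3.3.** Suppose that $\sup_{t\le T}|R_N(\theta^t)-R(\rho_t)|\le F(T,d)\,N^{-\gamma}$ holds for this teacher with probability $1/2$, for some $\gamma>0$. Then $F(d,d)$ is exponential in $d$. In particular, no such approximation bound is polynomial in time and dimension.

**Remark 3.4.** The theorems concern ReLU networks without biases, under A2. They do not cover other initial laws for the $a_i$, large step sizes, or injected noise. The dependence of the constants on $L$, $\alpha$ and $\eta$ is not explicit.

## 4 Comparison with kernel methods

As $\alpha\to\infty$, the dynamics linearizes around the initialization [JGH18, COB19, MMM19]. The next result is a standard consequence. We prove it so that both sides of the separation refer to the same flow and initialization.

**Theorem 3.** *Let $f\in L^2$ depend on a fixed finite set of coordinates and be the sum of a linear function and an even function. For every $\eta>0$ there is $k$ such that, if $\alpha\ge d^{2k}$ and $N\ge d\alpha^2$, then with probability tending to one as $d\to\infty$, the flow (GF) has $R_N(\theta^t)\le\eta$ for all $t\ge1$.*

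The hypothesis holds for $f_L$. It also holds for every teacher network, since $\sigma(u)=(u+|u|)/2$.

**Remark 4.1.** For $f_L$, polynomial width thus suffices when $\alpha$ is polynomially large, whereas every fixed $\alpha$ requires exponential width. In [MMM19], kernel behavior appears as the initial stage of mean-field training. Our example shows that the later stage can destroy the diversity on which the kernel stage relies.

## A Notations

**Constants.** We put $\lambda=L^2$, which is always larger than a suitable absolute constant. Unless stated otherwise, $c,C>0$ are absolute, and $C_\alpha$ may depend on $\alpha$ and $L$. No constant depends on $d$ or $N$.

**Potentials.** Write $\sigma_w=\sigma(\langle w,\cdot\rangle)$. For $g\in L^2$ and a unit vector $\omega$, let $\psi_g(\omega)=\langle g,\sigma_\omega\rangle$. With $\nabla$ the spherical gradient, Cauchy–Schwarz gives $|\psi_g|,|\nabla\psi_g|\le\|g\|$.

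**The kernel.** For unit vectors, $\langle\sigma_\omega,\sigma_{\omega'}\rangle=\kappa(\langle\omega,\omega'\rangle)$, where [CS09]
$$\kappa(0)=\frac1{2\pi},\qquad \kappa'(q)=\frac14+\frac{\arcsin q}{2\pi}.$$
Thus $0\le\kappa,\kappa'\le1/2$ and $\kappa''\ge1/(2\pi)$. The Taylor coefficient $\kappa_j$ is positive if $j=1$ or $j$ is even, and zero otherwise. Writing $q,q'$ as cosines and using concavity of the sine on $[0,\pi]$ gives
$$|\kappa'(q)-\kappa'(q')|\sqrt{1-q^2}\le|q-q'|.\tag{3}$$

**Polar coordinates.** The flow (GF) conserves $a_i^2-|w_i|^2=0$. The risk decreases, so $|\dot a_i|/|a_i|$ is bounded and the sign $\tau_i$ of $a_i$ never changes. Put $\omega_i=w_i/|w_i|$ and $\mu_i=\alpha|a_i||w_i|$, and let $\operatorname{av}$ denote the average over $i$. Then $\mu_i(0)=\alpha$ and
$$\dot\omega_i=\tau_i\nabla\psi_{f-\hat f}(\omega_i),\qquad \frac{\mathrm d}{\mathrm dt}\log\mu_i=2\tau_i\psi_{f-\hat f}(\omega_i),\qquad \hat f=\operatorname{av}\tau_i\mu_i\sigma_{\omega_i}.\tag{P}$$
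The *mass* $M=\operatorname{av}\mu_i$ satisfies $\|\hat f\|\le M$. Moreover
$$\dot M=2\langle f-\hat f,\hat f\rangle\le\tfrac12\|f\|^2,\qquad \dot R=-2\operatorname{av}\mu_i\big(2\psi_{f-\hat f}(\omega_i)^2+|\dot\omega_i|^2\big).\tag{4}$$

A Lipschitz path solves (P) *with error $e(t)$* if both differential equations hold up to terms of norm at most $e(t)$, for every $i$. Adding $g$ to the target creates an error of at most $2\|g\|$.

**The mean-field system.** We solve (DD) along its characteristics. They obey (P), with $i$ replaced by a label $(\tau,\omega^0)$ uniform on $\{\pm1\}\times\mathbb S^{d-1}$ and $\operatorname{av}$ by expectation. The Lipschitz estimate below, together with (4), gives global existence and uniqueness. We also apply (P) to subsets of labels, without renormalizing $\operatorname{av}$, by absorbing the other labels into the target.

**Lemma A.1 (Stability).** *Let $f$ be a multiple of $f_L$ plus a teacher network. Consider a solution of (P) and a solution with error $e(t)$, with the same signs. Suppose one of them has mass at most $M_1$. Let*
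$$\Delta=\sup_i|\omega_i-\omega_i'|+\sup_i|\log(\mu_i/\mu_i')|.$$
*There is $C'=C'(f,M_1)$ such that*
$$\Delta(t)\le e^{C't}\Big(\Delta(0)+C'\int_0^te\Big)$$
*as long as the right side is at most $1$.*

*For $f=f_L$, the same holds if $\sup_i|\omega_i-\omega_i'|$ is replaced by the largest difference between corresponding entries of the Gram matrices of $(e_1,e_2,(\omega_i)_i)$ and $(e_1,e_2,(\omega'_i)_i)$. The two solutions may then live in different dimensions.*

*Proof.* For a unit vector $\xi$, a student or teacher neuron with direction $v$ contributes to $\langle\dot\omega_i,\xi\rangle$ its signed weight times
$$\kappa'(q)\big(\langle v,\xi\rangle-q\langle\omega_i,\xi\rangle\big),\qquad q=\langle\omega_i,v\rangle .$$
The second factor has absolute value at most $\sqrt{1-q^2}$. By (3), the product is Lipschitz in the three inner products, on the set of values attained by unit vectors. The function $\kappa$ is Lipschitz, and $\psi_{f_L}$ is a smooth function of the first two coordinates by (5) below.

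Hence the vector field is Lipschitz for either distance while $\Delta\le1$. For the first distance take all fixed $\xi$. For the second take $\xi\in\{e_1,e_2,\omega_j\}$. Gronwall's inequality concludes. ∎

## B Proof of Theorem 1 part (A)

We identify an invariant set, show that exactly orthogonal neurons enter it, and compare the true dynamics with that case.

### B.1 Technical lemmas

Write $r=\langle\omega,e_1\rangle$ and $s=\langle\omega,e_2\rangle$. Define the even function $\Phi$ by $\Phi''(v)=e^{\lambda v^2/2}$ and $\Phi(0)=\Phi'(0)=0$.

The function $F(v)=\mathbb E\,\sigma(x_1+v)$ is entire, with $F''(v)=e^{-v^2/2}/\sqrt{2\pi}$. A Gaussian shift gives
$$\mathbb E\big[e^{\mathrm i\langle\xi,x\rangle}\sigma_\omega(x)\big]=e^{-|\xi|^2/2}F(\mathrm i\langle\xi,\omega\rangle).$$
Since $\operatorname{Re}F(\mathrm iLv)=F(0)-\lambda\Phi(v)/\sqrt{2\pi}$, taking $\xi=L(e_1\pm e_2)$ yields
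$$\psi_{f_L}(\omega)=\phi(r,s):=b\,\big(r+P(r,s)\big),\qquad P=\tfrac12\big[\Phi(r+s)-\Phi(r-s)\big].\tag{5}$$
The function $\phi$ is odd in $r$. Set
$$\phi_*=\max_{r^2+s^2\le1}|\phi|,\qquad r_0=\tfrac1{24},\qquad \varrho=\lambda^{-3/4},\qquad \omega_\pm=\frac{\pm e_1+e_2}{\sqrt2}.$$
Let $\vartheta$ be the angle from $\omega$ to $\omega_+$. Let $\partial_\nu$ be the derivative along the geodesic towards $\omega_+$.

**Lemma B.1.**

*(a) $|\phi|\le C|r|/\lambda$.*

*(b) If $r\ge r_0$, $s\ge0$ and $\vartheta\ge\varrho/2$, then $\partial_\nu\phi\ge c\lambda^{1/4}\phi$.*

*(c) If $\vartheta\le3\varrho$, then $\phi\ge c/\lambda$, $\;r\phi_r+s\phi_s\ge c$, and the spherical Hessian of $\phi$ is at most $-cI$.*

*(d) If $0\le r\le r_0$ and $0\le s\le1$, then $P\ge rs$, $\;\phi\le2\phi_s$, $\;r\phi_r\le3\phi_s$, and*
$$rP_r-P\ge\max\big\{\tfrac\lambda3r^2P,\ 4r^2sP_s\big\}.$$

*Proof.* Laplace's method gives, uniformly for $v\in[r_0,\sqrt2]$ as $\lambda\to\infty$,
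$$\Phi'(v)\sim\frac{e^{\lambda v^2/2}}{\lambda v},\qquad\Phi(v)\sim\frac{e^{\lambda v^2/2}}{(\lambda v)^2}.$$

(a) For $|r|\ge r_0$, use $b\,\Phi(\sqrt2)\le C/\lambda$. For $|r|\le r_0$, use $|P|\le|r|\Phi'(1+r_0)$.

(b) Put $v=r+s=\sqrt2\cos\vartheta\ge r_0$. Moving towards $\omega_+$ increases $v$ at rate $\sqrt2\sin\vartheta$ and does not increase $|r-s|$. Hence
$$\partial_\nu\phi\ge b\big(\Phi'(v)\sin\vartheta/\sqrt2-1\big),\qquad \phi\le b\big(1+\Phi(v)/2\big).$$
The ratio is at least $c\lambda\varrho$.

(c) Here $\lambda\vartheta^2\to0$. So $b\Phi(v)$, $b\Phi'(v)$ and $b\Phi''(v)$ are of exact orders $1/\lambda$, $1$ and $\lambda$. The terms $br$ and $b\Phi(r-s)$ are $O(b)$, together with their first two derivatives. The spherical Hessian of $b\Phi(v)$ is
$$b\Phi''(v)\,\nabla v\otimes\nabla v-bv\Phi'(v)I,$$
and its first term is $O(\lambda\varrho^2)=o(1)$. The three claims follow.

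(d) We have $P_{rs}=e^{\lambda(r^2+s^2)/2}\cosh(\lambda rs)\ge1$, so $P_s\ge r$ and $P\ge rs$.

Next, $P=\sum_{j,l\text{ odd}}c_{jl}r^js^l$ with $c_{jl}=\Phi^{(j+l)}(0)/(j!\,l!)>0$. This gives $P\le sP_s$. Since $\Phi^{(k+2)}(0)=\lambda(k-1)\Phi^{(k)}(0)$ for $k\ge2$,
$$rP_r-P=\lambda r^2\sum_{j,l\text{ odd}}\frac{j+l-1}{j+2}\,c_{jl}r^js^l\ge\frac\lambda3r^2P .$$

Finally, $P_{rr}=\tanh(\lambda rs)P_{rs}$, so
$$rP_r-P=\int_0^ru\tanh(\lambda us)\,P_{rs}(u,s)\,\mathrm du .$$
This is at most $rP_s$. Together with $r\le P_s$ and $P\le P_s$, it gives $\phi\le2\phi_s$ and $r\phi_r\le3\phi_s$. Both $u\tanh(\lambda us)$ and $P_{rs}(u,s)$ increase with $u$. Chebyshev's integral inequality and concavity of $\tanh$ bound the integral below by $\frac r3\tanh(\lambda rs)P_s$. To finish, note that $\tanh(\lambda rs)\ge\frac12\min(1,\lambda rs)\ge12rs$. ∎

In particular, $\phi_*$ is of order $1/\lambda$. For $j=1,2,3$ define the *trap*
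$$\mathcal T_j=\big\{\angle(\omega_i,\omega_{\tau_i})\le j\varrho\ \text{ for all }i,\quad M\le20j\phi_*\big\}.$$

**Lemma B.2.** *The sets $\mathcal T_1$ and $\mathcal T_2$ are forward invariant for solutions of (P) with target $f_L$ and error at most $\phi_*$.*

*Proof.* In $\mathcal T_3$ we have $\tau_ir_i\ge2/3$. Therefore
$$\|\hat f\|\ge\langle\hat f,x_1\rangle=\tfrac12\operatorname{av}\mu_i\tau_ir_i\ge M/3.$$
It follows that $\dot M\le3\phi_*M-2M^2/9$, which is negative for $M\ge14\phi_*$.

If a neuron has angle at least $\varrho/2$, parts (b) and (c) of Lemma B.1 show that this angle decreases at rate at least $c\lambda^{1/4}\phi_*-M-\phi_*>0$. For negative neurons we use oddness of $\phi$ in $r$. ∎

### B.2 The orthogonal dynamics

Consider (P) in $\mathbb R^{N+2}$ with target $f_L$, with $\mu_i(0)=\alpha$, and with $e_1,e_2,\omega_1(0),\dots,\omega_N(0)$ orthonormal. This problem is invariant under permutations within a sign class. It is also invariant under exchanging the two classes while reflecting $x_1$.

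By uniqueness, the solution is described by five functions $m,r,s,A,B$ of time:
$$\mu_i=2m,\qquad\langle\omega_i,e_1\rangle=\tau_ir,\qquad\langle\omega_i,e_2\rangle=s,$$
and distinct neurons have overlap $A$ if their signs agree and $B$ otherwise.

**Proposition B.3.** *The orthogonal dynamics has $r\ge0$ at all times. There is $T_0=T_0(\alpha,L)\ge1$, independent of $N$, such that at some time $t\le T_0$ we have $\vartheta<\varrho/2$ and $2m<19\phi_*$.*

*Proof.* Put $\beta=2/N$ and
$$\bar A=\beta+(1-\beta)A,\qquad D=\beta\kappa(1)+(1-\beta)\kappa(A)-\kappa(B).$$
Put also $k_A=(1-\beta)\kappa'(A)$ and $k_B=\kappa'(B)$. For $N=2$ the value of $A$ plays no role. From (P),
$$\begin{aligned}
\dot m&=2m(\phi-mD),\\
\dot r&=(1-r^2)\phi_r-rs\phi_s-mr\,[k_A(1-A)+k_B(1+B)],\\
\dot s&=(1-s^2)\phi_s-rs\phi_r-ms\,[k_A(1-A)-k_B(1-B)].
\end{aligned}\tag{6}$$

The two class averages of the $\omega_i$ have squared norm $\bar A$ and inner product $B$. Also, $\kappa(q)-q/4$ is a positive semidefinite kernel. Hence
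$$|B|\le\bar A,\qquad 2r^2\le\bar A-B\le4D.\tag{7}$$

The risk equals $\|f_L\|^2+2E$, where $E=m^2D-2m\phi$. By (4) and $\|\hat f\|\le2m$,
$$\dot E\le-2m\big[(\phi-mD)^2+\dot r^2+\dot s^2\big],\qquad \dot r+\dot s\ge\sqrt2\sin\vartheta\,(\partial_\nu\phi-2m).\tag{8}$$

The five functions are Lipschitz on bounded intervals, uniformly in $N$. Any locally uniform limit as $N\to\infty$ satisfies (6)–(8) with $\beta=0$, the energy inequality holding in integrated form. It suffices to show that each finite-$N$ solution and each such limit reaches the open set in the statement. A uniform $T_0$ then exists by the Arzelà–Ascoli theorem.

**Step 1. Positivity.** On bounded time intervals, $\dot r=\phi_r+O(|r|)$ and $\dot s=\phi_s+O(|s|)$. We have $\phi_r\ge b$ when $s\ge0$, and $\phi_s>0$ when $r>0$. Since $r(0)=s(0)=0$, both are positive for all $t>0$. In particular $\phi\ge br>0$.

**Step 2. The energy becomes negative.** Suppose not. Then $mD\ge2\phi$ at all times, so $\dot m\le-2m\phi$ and $m$ is bounded. This gives $\dot r\ge b-C_\alpha r$, so $r$ and $\phi$ are bounded away from zero for $t\ge1$. Hence $m\to0$, which contradicts $mD\ge2\phi$.

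From now on we consider times at which $E\le-E_0<0$. By (7),
$$mD\le2\phi,\qquad mr^2\le4\phi,\qquad m\phi\ge E_0/2.\tag{9}$$

**Step 3. Two inequalities for $r\le r_0$.** The function $J(q)=(1-q)\kappa'(q)$ is concave, since
$$J''(q)=\kappa''(q)\Big(\frac q{1+q}-2\Big)<0.$$
Also $J(\pm1)=0$ and $J(0)=1/4$. As $\bar A\ge0$, the slope of its chord over $[B,\bar A]$ is at most the slope over $[-1,0]$. Thus
$$k_A(1-A)-k_B(1-B)\le J(\bar A)-J(B)\le(\bar A-B)/4\le D.$$
By (6), (9) and Lemma B.1(d),
$$\dot s\ge(1-s^2-7s)\,\phi_s\ge\phi/4\qquad\text{if }s\le r_0.\tag{10}$$

Next let $Z=\log\big(m(1-r^2)\big)$. Then $\dot Z=-2\,\mathrm I+2m\,\mathrm{II}$, where
$$\mathrm I=r\phi_r-\phi-\frac{r^2s\phi_s}{1-r^2},\qquad \mathrm{II}=\frac{r^2}{1-r^2}\big[k_A(1-A)+k_B(1+B)\big]-D .$$
Lemma B.1(d) gives $\mathrm I\ge\lambda br^2P/6$. To bound $\mathrm{II}$, use
$$k_A(1-A)+k_B(1+B)=k_B\big(2-(\bar A-B)\big)+(1-\beta)\big(\kappa'(A)-\kappa'(B)\big)(1-A)$$
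and, by strong convexity of $\kappa$,
$$D\ge k_B(\bar A-B)+(1-\beta)\frac{(A-B)^2}{4\pi}.$$
The terms containing $k_B$ contribute at most zero to $\mathrm{II}$, because $\bar A-B\ge2r^2$. If $\beta=1$ or $A\le B$, so do the other terms.

Otherwise $\beta\le1/2$ and $A>B\ge-\bar A$, which forces $A\ge-1/3$. Then $1-A\le2\sqrt{1-A^2}$, and (3) gives
$$\mathrm{II}\le(1-\beta)\big[Cr^2(A-B)-c(A-B)^2\big]\le Cr^4 .$$

By (9) we obtain $\dot Z\le r^2(C\phi-\lambda bP/3)$. If $s\ge r_0$, then $P\ge r/24$, so $bP\ge\phi/25$. For large $\lambda$, therefore,
$$\dot Z\le Cr^2\phi\quad\text{for all }s,\qquad\quad \dot Z\le-r^2\phi\quad\text{if }s\ge r_0.\tag{11}$$

**Step 4. The mass stays bounded.** By (10) and (11), for a large constant $C$ the function $Z-C\min(s,r_0)$ is nonincreasing on every interval where $r\le r_0$. When $r\ge r_0$, (9) bounds $m$ directly. Hence $\sup_tm<\infty$. By (9) and Lemma B.1(a), the quantities $m$, $\phi$ and $r$ are also bounded away from zero.

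**Step 5. Conclusion.** The energy is bounded below. By (8) there are times tending to infinity along which $\dot m,\dot r,\dot s\to0$. By (10) and (11), eventually $r>r_0$ at these times, and then $m\le C\phi$ by (9).

If $\vartheta\ge\varrho/2$ at such a time, Lemma B.1(b) and (8) give $\dot r+\dot s\ge c\varrho\phi$, which is eventually impossible. So $\vartheta<\varrho/2$. Then $r\ge2/3$ and $2m\le8\phi/r^2\le18\phi_*$. ∎

### B.3 Bound between the orthogonal dynamics and gradient flow

Call an initial state *$\delta$-spread* if $\mu_i=\alpha$ and $|r_i|,|s_i|,|\langle\omega_i,\omega_j\rangle|\le\delta$ for all $i\ne j$.

**Proposition B.4.** *There are $\delta_0,M_0>0$, depending on $\alpha$ and $L$, with the following property. Consider a solution of (P) on $[0,T]$ with target $f_L$, error at most $\delta_0$, and a $\delta_0$-spread initial state. It lies in $\mathcal T_1$ for $T_0\le t\le T$, and at all times*
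$$M\le M_0,\qquad\langle f_L,\hat f\rangle\le\frac C\lambda\big(1+\|\hat f\|\big).$$

*Proof.* The orthogonal dynamics has mass at most $\alpha+T_0$ on $[0,T_0]$, by (4). The Gram version of Lemma A.1 shows that the two solutions stay within $\Delta\le C_\alpha\delta_0$ on this interval.

For small $\delta_0$, Proposition B.3 shows that our solution enters $\mathcal T_1$ by time $T_0$, and Lemma B.2 keeps it there. So its mass is bounded, and $\tau_ir_i\ge-C_\alpha\delta_0$ at all times. By Lemma B.1(a),
$$\langle f_L,\hat f\rangle\le\frac C\lambda\operatorname{av}\mu_i|r_i|\le\frac C\lambda\big(2\langle\hat f,x_1\rangle+2C_\alpha\delta_0M_0\big).$$
Decreasing $\delta_0$ gives the claim. ∎

*Proof of Theorem 1(A).* A uniform unit vector satisfies $\mathbb P(|\langle\omega,e\rangle|>\delta_0)\le2e^{-d\delta_0^2/2}$ for each unit vector $e$. By a union bound, the initialization is $\delta_0$-spread with probability at least $1-e^{-cd}$ when $N\le e^{cd}$, for a small $c=c(\alpha,L)$ and large $d$.

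Take $\delta=\min(\delta_0/2,1/\lambda)$. A solution for $f$ is a solution for $f_L$ with error at most $\delta_0$. Hence $\langle f,\hat f\rangle\le C(1+\|\hat f\|)/\lambda$ at all times, and
$$R_N=\|f\|^2-2\langle f,\hat f\rangle+\|\hat f\|^2\ge\|f\|^2-C_0/\lambda.\qquad∎$$

## C Proof of Theorem 1 part (B)

SGD does not exactly conserve $a_i^2-|w_i|^2$. To show that this is harmless, we need to know that no neuron becomes small.

**Lemma C.1.** *In Proposition B.4, suppose the error is at most $\delta\le\min(\delta_0,\,c/\lambda,\,1/T)$, for a small absolute $c$. Then $C_\alpha^{-1}\le\mu_i\le C_\alpha$ on $[0,T]$, with $C_\alpha$ independent of $T$.*

*Proof.* On $[0,T_0]$ the derivatives of $\log\mu_i$ are bounded, so consider $t\ge T_0$.

The spherical Hessian of $\psi_{\hat f}$ has norm at most $M\le C/\lambda$. By Lemma B.1(c), the function $\tau\psi_{f_L-\hat f}$ is therefore strongly geodesically concave on the cap around $\omega_\tau$. The angle $\gamma$ between two neurons $i,j$ of the same sign satisfies $\dot\gamma\le-c\gamma+2\delta$. So $\int_{T_0}^T\gamma\le C$. Since
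$$\Big|\frac{\mathrm d}{\mathrm dt}\log\frac{\mu_i}{\mu_j}\Big|\le C\gamma+2\delta,$$
the ratios within each class stay bounded.

The mass $M_\tau$ of a class is at most $M_0$. As $\kappa\ge0$, its members satisfy $\frac{\mathrm d}{\mathrm dt}\log\mu_i\ge2(c/\lambda-M_\tau)-\delta$. So $M_\tau$ is also bounded below. ∎

*Proof of Theorem 1(B).* Assume that the initialization is $\delta_0$-spread. Stop SGD at the first step where some $\mu_i$ violates the bounds of Lemma C.1 by a factor $2$, or some ratio $\chi_i=\tau_ia_i/|w_i|$ has $|\chi_i-1|>\varepsilon^{1/4}$.

Outside an event of probability $e^{-d}$, all samples with $k\le T/\varepsilon$ satisfy $|x_k|^2\le\varepsilon^{-1/8}$. Discarding the updates that violate this changes each conditional mean by $O(\varepsilon^2)$. Before stopping, each increment of $\theta_i$ then has norm at most $C_\alpha\varepsilon^{7/8}$.

Apply Taylor's formula to $\omega_i$ and $\log\mu_i$. Their increments have conditional means equal to $\varepsilon$ times the right sides of (P), multiplied by $\chi_i$ and $(\chi_i+\chi_i^{-1})/2$ respectively, up to $C_\alpha\varepsilon^{7/4}$.

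By the maximal Azuma inequality, a given coordinate of the martingale part exceeds $\varepsilon^{1/4}/\sqrt d$ with probability at most
$$2\exp\big(-\varepsilon^{-1/4}/(C_\alpha dT)\big)\le2e^{-d^4/C_\alpha}.$$
We take a union bound over all $N(d+1)$ coordinates.

Now subtract the martingale parts, interpolate linearly in $t=k\varepsilon$, and normalize the directions. The resulting path stays within $C_\alpha\varepsilon^{1/4}$ of SGD. Since the vector field is Lipschitz, this path solves (P) with error $C_\alpha\varepsilon^{1/4}$, up to and including the stopping step. For large $d$, Lemma C.1 applies and rules out the first stopping condition.

By homogeneity, the first-order change of $a_i^2-|w_i|^2$ vanishes in every step. Hence $|a_i^2-|w_i|^2|\le C_\alpha T\varepsilon^{3/4}$, which rules out the second condition.

So the process is not stopped by step $T/\varepsilon$. Proposition B.4 bounds the risk as in part (A), up to an additional $C_\alpha\varepsilon^{1/4}\le1/\lambda$. ∎

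## D Proof of Theorem 2

Fix $L=L_0$. In this appendix $c,C$ may depend on $\alpha$ and $\eta$, but not on the large parameter $K$ introduced below. Constants $C_K$ may depend on $K$ and on the teacher. The dimension is taken large last.

### D.1 Technical lemmas

For $\varsigma\in\{\pm1\}^4$, put $\pi(\varsigma)=\varsigma_1\varsigma_2\varsigma_3\varsigma_4$ and $u_\varsigma=\frac12\sum_j\varsigma_je_{j+2}$. Define
$$h=\sum_\varsigma\pi(\varsigma)\,\sigma_{u_\varsigma},\qquad H=\psi_h,\qquad H_*=\max H.$$
Let $z\in\mathbb R^4$ consist of coordinates $3,\dots,6$ of $\omega$.

**Lemma D.1.** *We have $|H|\le C|z|^4$ and $|\nabla H|\le C|z|^3$. For $\tau=\pm1$, the maximizers of $\tau H$ are the $u_\varsigma$ with $\pi(\varsigma)=\tau$, and they are nondegenerate. Moreover*
$$|\nabla H|\ge c\,|H|^{3/4}(H_*-|H|)^{1/2}.\tag{12}$$

*Proof.* The function $H=\sum_\varsigma\pi(\varsigma)\kappa(\langle\varsigma,z\rangle/2)$ is a power series with nonnegative coefficients, odd in each $z_j$. Since $\kappa_4>0$, we can write $H=z_1z_2z_3z_4\,G(z)$, with $G\ge c$ and $G$ of class $C^1$ on the closed unit ball. This gives the upper bounds. By symmetry, it remains to consider the positive orthant.

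If $|z|<1$, the point is not critical, because $\langle z,\nabla_zH\rangle\ge4H>0$. For fixed $z_3,z_4>0$ we have
$$H=W(z_1+z_2)-W(z_1-z_2),$$
where $W$ is an even series with nonnegative coefficients and $W''(0)>0$. If $z_1\ne z_2$, rotating $(z_1,z_2)$ towards the diagonal increases $H$ at a positive rate. The same holds for every pair of coordinates, so $u_{(1,1,1,1)}$ is the only critical point in the orthant.

The function $H$ is $C^2$ on the sphere. At the critical point, the second derivative along this rotation is $-W'(1)-W''(0)<0$. By permutation symmetry, the Hessian along $\{|z|=1\}$ is a multiple of the identity, hence negative definite. In the orthogonal directions it equals $-\langle z,\nabla_zH\rangle I$, and the mixed terms vanish. This proves nondegeneracy.

Both $H$ and $|\nabla H|$ depend only on $z$. So compactness gives (12) away from $\{H=0\}$, uniformly in $d$. If $H$ is small, the smallest coordinate satisfies $z_j\le CH^{1/4}$. The corresponding component of $\nabla\log H$ is $1/z_j-O(1)$, which gives (12) there too. ∎

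The next lemma is the coupling argument of [Szn91, MMM19] in polar coordinates.

**Lemma D.2.** *Let $f$ be a teacher network, and suppose the mean-field mass is at most $M_1$ on $[0,T]$. Compare the network with the $N$ mean-field characteristics having the same initial conditions. There is $C'=C'(f,M_1)$ such that, if $\epsilon_N:=C'e^{C'T}N^{-1/4}\le1$, then with probability at least $1-\epsilon_N$,*
$$\sup_{t\le T}\Delta(t)\le\epsilon_N,\qquad|R_N(\theta^T)-R(\rho_T)|\le\epsilon_N .$$

*Proof.* Since $\bar f_0=0$, the mean-field residual has norm at most $\|f\|$. So the characteristics, which are independent, have weights at most $\alpha e^{2\|f\|t}$.

Let $\tilde f_t$ be the function they represent. A variance computation gives $\mathbb E\|\tilde f_t-\bar f_t\|\le C'e^{C't}N^{-1/2}$. The same bound holds for the deviation of the derivative of their mass from its mean.

Apply Markov's inequality to the time integrals of these two quantities, and to $\|\tilde f_T-\bar f_T\|$. On the resulting event, the characteristics have mass at most $M_1+1$. They solve the finite system (P) with error $2\|\tilde f_t-\bar f_t\|$. Lemma A.1 gives both claims, after enlarging $C'$. ∎

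### D.2 The teacher and part (A)

Consider (P) with target $f_L+K'h+g$, where $K'\in[0,K]$ and $g$ may depend on time. Let $\zeta=\sup_i|z_i|$. The $z$-component of (P) gives
$$\frac{\mathrm d}{\mathrm dt}|z_i|\le-\tau_i(r\phi_r+s\phi_s)(\omega_i)\,|z_i|+M\zeta+CK\zeta^3+\|g\|.$$
Choose $\zeta_0=c_1K^{-1/2}$ with $c_1$ small. By Lemma B.1(c), as long as $\zeta\le4\zeta_0$,
$$\dot\zeta\le C\zeta+\|g\|\ \ \text{ if }M\le M_0,\qquad\quad\dot\zeta\le-c_2\zeta+\|g\|\ \ \text{ in }\mathcal T_2.\tag{13}$$
Relative to the target $f_L$, the error in (P) is then at most $2\|g\|+CK^{-1/2}$.

Put $\delta_K=c_3K^{-1/2}$, with $c_3$ so small that $e^{CT_0}(1+T_0)\delta_K\le\zeta_0$ and $\delta_K\le c_2\zeta_0$. By Lemma E.1 there is a teacher network $f_0$ with $\|f_0-f_L\|\le\delta_K$ that does not use coordinates $3,\dots,6$. By antisymmetrizing, we may take it odd in $x_1$. Our teacher is
$$f=f_0+Kh .$$

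*Proof of Theorem 2(A).* Let $K$ be large and $N\le e^{cd/K}$. With probability at least $1-e^{-cd/K}$, the initialization is $\delta_0$-spread and has $\zeta(0)\le\delta_K$.

While $\zeta\le4\zeta_0$, Proposition B.4 applies. The two inequalities (13), used before and after $T_0$, then give $\zeta\le\zeta_0$. So both this bound and the conclusions of Proposition B.4 hold forever. Consequently
$$\langle f,\hat f\rangle\le\|f_0\|M_0+CK\zeta_0^4M_0\le C,$$
and $R_N\ge\|f\|^2-2C$. Since $\|f\|\ge K\|h\|-2$, this is at least $(1-\eta)\|f\|^2$ for large $K$. ∎

### D.3 Part (B)

We first analyze the mean-field system. Most of its mass is trapped, but exponentially rare particles reach the directions $u_\varsigma$ and grow there.

**Step 1. The trapped particles.** Apply Lemma D.2 on $[0,T_0]$, with $N$ the largest even integer below $e^{cd/K}$, and use the proof of part (A). The mean-field weights on this interval are at most $C_K$. We obtain two facts.

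- The mean-field mass is at most $2M_0$ on $[0,T_0]$, and at most $40\phi_*$ at time $T_0$.
- There is a set $\mathcal G$ of labels that satisfy $\angle(\omega,\omega_\tau)\le2\varrho$ and $|z|\le2\zeta_0$ at time $T_0$. The mass outside $\mathcal G$ at that time is at most $C_Ke^{-cd/K}$.

**Step 2. Motion towards the peaks.** Put $C_2=2M_0+4$ and
$$\mathcal B=\{\tau H\ge1/K\},\qquad\mathcal A=\{\tau H\ge H_*-C_1^2/K^2\}.$$
Suppose that the residual has the form
$$f-\bar f_t=K'h+e,\qquad K/2\le K'\le K,\quad\|e\|\le C_2.\tag{14}$$
Then every particle satisfies
$$\frac{\mathrm d}{\mathrm dt}\tau H\ge|\nabla H|\Big(\frac K2|\nabla H|-C_2\Big).$$
On the closure of $\mathcal B\setminus\mathcal A$, (12) gives $K|\nabla H|\ge c\min(K^{1/4},C_1)$. Choose $C_1$, and then $K$, so that this is at least $4C_2$. As long as (14) holds:

- the sets $\mathcal A$ and $\mathcal B$ are forward invariant;
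- a particle spends time at most $C_K$ in $\mathcal B\setminus\mathcal A$;
- $\frac{\mathrm d}{\mathrm dt}\log\mu\ge cK$ in $\mathcal A$, and $\frac{\mathrm d}{\mathrm dt}\log\mu\le C$ outside $\mathcal B$.

By Step 1, (14) holds on $[0,T_0]$ with $K'=K$.

**Step 3. Symmetry.** The set $\mathcal A$ splits into sixteen pieces, each within distance $CC_1/K$ of one $u_\varsigma$ and carrying the sign $\pi(\varsigma)$.

Multiplying $(x_3,\dots,x_6)$ coordinatewise by $\varsigma$, and $x_1$ by $\pi(\varsigma)$, multiplies $f$ by $\pi(\varsigma)$. Combined with $\tau\mapsto\pi(\varsigma)\tau$, this preserves the mean-field system and its initial law. So the sixteen pieces carry the same mass $m(t)$. Their total contribution to $\bar f_t$ is $m(t)h$, up to an error of norm $CC_1m(t)/K$.

**Step 4. The peaks acquire mass of order $K$.** Let $M_{\rm rest}$ be the mass of the particles that are neither in $\mathcal G$ nor currently in $\mathcal A$. Fix $\delta_1\in(0,1/2)$, independent of $K$, with $CC_1\delta_1\le\phi_*/4$. Let $t_1$ be the first time after $T_0$ at which
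$$m=\delta_1K,\qquad\text{or}\qquad M_{\rm rest}=1/K,\qquad\text{or}\qquad t=dK^{-5/4}.$$
These masses are continuous in time. Indeed, the flow of directions is bi-Lipschitz and the boundary of $\mathcal A$ is a null set.

On $[T_0,t_1]$, the particles of $\mathcal G$ solve (P) with target $f_L+(K-m)h+g$, where
$$\|g\|\le\delta_K+1/K+CC_1m/K .$$
While their $\zeta$ is at most $4\zeta_0$, Lemma B.2 keeps them in $\mathcal T_2$. Then (14) holds with $K'=K-m$. By Step 2, $m$ grows at exponential rate at least $cK$, so $\int m\,\mathrm dt\le C\delta_1$. The second inequality in (13) now gives
$$\zeta\le2\zeta_0+\delta_K/c_2+C/K<4\zeta_0.$$
Hence all of these statements hold throughout $[T_0,t_1]$.

Steps 1 and 2 give
$$M_{\rm rest}(t_1)\le C_K\exp\big(-cd/K+CdK^{-5/4}\big).$$
For large $K$ this tends to zero as $d\to\infty$. So the second stopping condition does not occur.

Under the uniform law, $z$ has density proportional to $(1-|z|^2)^{(d-6)/2}$. The set $\mathcal B$ contains all positive particles with $z\in[CK^{-1/4},2CK^{-1/4}]^4$. Its initial probability is therefore at least $\exp(-CdK^{-1/2})$. If the third condition occurred, Step 2 would give
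$$m(t_1)\ge C_K^{-1}\exp\big(-CdK^{-1/2}+cdK^{-1/4}\big)>\delta_1K,$$
a contradiction. Therefore $m(t_1)=\delta_1K$.

**Step 5. Fitting $h$.** Divide the weights and the target by $K$, and use the time $t'=K(t-t_1)$. The equations keep the form (P). The target is now $h+O(1/K)$, and the residual has bounded norm. The particles outside $\mathcal A$ at time $t_1$ have mass $O(1/K)$, and this remains true for bounded $t'$.

The other particles therefore solve (P) with target $h$ and error $O(1/K)$. Compare them with particles of the same weights placed exactly at the points $u_\varsigma$. Since $\nabla H(u_\varsigma)=0$, the latter do not move. They represent $y(t')h$, where
$$\dot y=2H_*\,y(1-y),\qquad y(0)=\delta_1 .$$
Choose $t'$, independently of $K$, so that $(1-y(t'))^2\le\eta/4$. For large $K$, Lemma A.1 gives
$$R(\rho_{t_2})\le\tfrac\eta2\|f\|^2,\qquad t_2=t_1+t'/K\le d.$$
The mean-field mass is at most $CK$ on $[0,t_2]$.

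**Step 6. Finite width.** Apply Lemma D.2 on $[0,t_2]$. If $N\ge e^{C_Kd}$, then $R_N(\theta^{t_2})\le\eta\|f\|^2$ with probability at least $1-e^{-d}$. Both risks are nonincreasing in time, which proves part (B). ∎

## E Proof of Theorem 3

For a function $\gamma$ on the sphere, let $S\gamma=\mathbb E_\omega[\gamma(\omega)\sigma_\omega]$, with $\omega$ uniform.

**Lemma E.1.** *Let $f$ be as in Theorem 3, and let $\delta>0$. There is $k\ge2$ such that, for all large $d$, some $\gamma$ satisfies $\|f-S\gamma\|\le\delta$ and $\mathbb E\gamma^2\le d^k$. In particular, some teacher network is within $2\delta$ of $f$.*

*Proof.* Truncating the Hermite expansion gives a polynomial $Q$ of some degree $k_0$ within $\delta/2$ of $f$. It is again linear plus even. Put
$$\tilde Q(x)=\frac{|x|}{\sqrt d}\,Q\big(\sqrt d\,x/|x|\big).$$
Since $|x|/\sqrt d\to1$ and all the relevant moments are bounded, $\|\tilde Q-Q\|\to0$ as $d\to\infty$.

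The function $\tilde Q$ is an orthogonal sum of terms $|x|Y_j(x/|x|)$, where $Y_j$ is a spherical harmonic of degree $j\le k_0$, and $j$ is even or equal to $1$. By the Funk–Hecke formula, $SY_j$ is a multiple of the corresponding term. Moreover
$$\|SY_j\|^2=\mathbb E\big[\kappa(\langle\omega,\omega'\rangle)Y_j(\omega)Y_j(\omega')\big]\ge\frac{\kappa_j\,j!}{d(d+2)\cdots(d+2j-2)}\,\mathbb EY_j^2 .$$
So $\tilde Q=S\gamma$ with $\mathbb E\gamma^2=O(d^{k_0})$.

For the last claim, fix one large dimension and replace the expectation defining $S\gamma$ by a sufficiently large sample. ∎

*Proof of Theorem 3.* We use a comparison point, as in [JT20]. Take $\gamma$ from Lemma E.1 with $\delta=\sqrt\eta/4$, and set
$$\theta_i^*=(a_i^*,w_i^*)=\big(a_i^0+\gamma(w_i^0)/\alpha,\ w_i^0\big),\qquad V(t)=\operatorname{av}|\theta_i^t-\theta_i^*|^2 .$$
We have $\mathbb E\|\hat f_N(\theta^0)\|^2\le\alpha^2/N\le1/d$. The sampling error for $S\gamma$ has mean square at most $d^k/N$. So, with probability tending to one,
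$$\|f-\hat f_N(\theta^*)\|\le\sqrt\eta/3,\qquad V(0)\le d^{k+1/2}/\alpha^2 .$$

The first-order Taylor remainder of one neuron, expanded at $(a,w)$ and evaluated at $(a^*,w^*)$, is
$$(a^*-a)(\sigma_{w^*}-\sigma_w)+a\big(\sigma_{w^*}-\mathbf 1_{\langle w,x\rangle>0}\langle w^*,x\rangle\big).$$
The last bracket is supported on two wedges of angle $\angle(w,w^*)$, and its norm is at most $C\angle(w,w^*)^{3/2}$. Also $\angle(w,w^*)\le\pi\min(1,|w-w^*|)$ and $|a|=|w|\le1+|w-w^*|$. Hence the remainder of the whole network has norm at most $C\alpha(V+V^{3/4})$. While $V\le V(0)$ this is $o(1)$, because $\alpha\ge d^{2k}$ and $k\ge2$.

It follows from (GF) that, while $V\le V(0)$,
$$\dot V\le-\frac2\alpha\sqrt{R_N}\,\Big(\sqrt{R_N}-\frac{\sqrt\eta}2\Big).$$
As long as $R_N\ge\eta$, the function $V$ therefore decreases at rate at least $\eta/\alpha$. This can last for a time at most $\alpha V(0)/\eta\le1$. Since the risk is nonincreasing, the theorem follows. ∎
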